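\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\disc}{disc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{On the probability of many equilibria in a multi-player multi-strategy evolutionary game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
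We study the probability $p_k$ that a random symmetric $d$-player $n$-strategy game has exactly $k$ internal equilibria. The payoffs are independent, with a common density satisfying mild conditions that cover the normal and uniform cases. For every fixed $n\ge2$ we prove that, as $d\to\infty$,
\[
\log p_k=-\frac{d^{\,n}}{(n-2)!}\int_0^{s}t^{n-1}\artanh t\,dt+o(d^{\,n}),
\qquad s=\frac{k^{1/(n-1)}}{d-1},
\]
uniformly for $0\le k\le(d-1)^{n-1}$. This gives the exact exponential rate whenever $k$ is a positive fraction of its maximal value. In particular, the maximal number of equilibria occurs with probability $\exp(-(c_n+o(1))d^{\,n})$, where $c_2=1/2$, $c_3=(1+2\log2)/6$, $c_4=1/6$, and so on. The main step is a sharp inequality between the volume of a set of real polynomial systems and the size of their resultants.
\end{abstract}

\section{Introduction}

An internal equilibrium of the replicator dynamics is a state in which all strategies are present and equally fit \cite{HS98}. A generic pairwise game has at most one such state. When individuals meet in groups of size $d$ and choose among $n$ strategies, there can be as many as $(d-1)^{n-1}$ isolated ones \cite{GT10,HTG12}. Gokhale and Traulsen \cite{GT10} asked how likely a game with random payoffs is to have a given number of equilibria, and their simulations showed that the maximal number quickly becomes rare. These probabilities were then computed for several small games \cite{HTG12}; see also the survey \cite{GT14}.

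Duong and Han \cite{DH16a} approached large games through the mean number of equilibria. For two strategies and normal payoffs they deduced that the probability of the maximal number is $O(d^{-1/4})$. The mean was analysed further in \cite{DH16b,CDP22}. Duong, Tran and Han \cite{DTH19} expressed the distribution for two strategies by multiple integrals, and used Descartes' rule of signs to bound the probability of the maximal number by $2^{-(d-1)}$. Both of their tools are specific to one polynomial in one variable.

Here we address the following question: for any given number of strategies, how small is the probability that a game played in large groups realizes a prescribed fraction of the maximal number of equilibria? Theorem~\ref{thm:main} gives the answer to leading exponential order. It applies to fixed $n\ge2$, to $d\to\infty$, and to independent payoffs whose common density satisfies assumption (H) below. If $k\sim(sd)^{n-1}$ with $0<s\le1$ and $k\le(d-1)^{n-1}$, the probability of exactly $k$ internal equilibria is $\exp(-(I_n(s)+o(1))d^{\,n})$, where
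\begin{equation}\label{eq:I}
I_n(s)=\frac1{(n-2)!}\int_0^s t^{n-1}\artanh t\,dt .
\end{equation}
The rate does not depend on the payoff density. Independence is assumed for the payoffs themselves, so we do not need the independence of payoff differences imposed in \cite{DH16a} for $n>2$.

Large deviations for the zeros of a univariate polynomial are usually derived from the joint density of the zeros \cite{ZZ10,But16}. For $n\ge3$ and large $d$ there is no such density, because the zeros have more coordinates than the game has payoffs. We work instead in the space of payoffs. We show that many equilibria force certain resultants to be small, and we bound the volume on which this can happen. An explicit family of games attains the bound.

Section~\ref{sec:models} presents the model, quotes the results that we use, and turns the problem into one about volumes. Section~\ref{sec:results} states the main theorem. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Sections~\ref{sec:degenerate}--\ref{sec:upper}; consequences follow in Section~\ref{sec:consequences}. Related work and open questions are discussed in Section~\ref{sec:discussion}. Three longer proofs are placed in the Appendix.

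\section{Models and Methods}\label{sec:models}

\subsection{Random games and replicator dynamics}

Throughout, $n\ge2$ is fixed and
\[
N=n-1,\qquad m=d-1 .
\]
Estimates are asserted for all sufficiently large $m$. The letters $C,c$ denote positive constants, independent of $m$, which may change from line to line.

Put $\ell(x)=x_1+\dots+x_n$, and let $\Delta=\{x\in\R^n:x_i\ge0,\ \ell(x)=1\}$ be the simplex of strategy frequencies. A player using strategy $i$ receives $\alpha^i_{\bk}$ when $k_j$ of the $m$ co-players use strategy $j$, where $\bk=(k_1,\dots,k_n)$. The fitness functions and the replicator equations are
\[
\pi_i(x)=\sum_{|\bk|=m}\alpha^i_{\bk}\binom m{\bk}x^{\bk},\qquad
\dot x_i=x_i\Big(\pi_i-\sum_jx_j\pi_j\Big).
\]
The internal equilibria are the zeros in the interior of $\Delta$ of $F=(f_1,\dots,f_N)$, where
\begin{equation}\label{eq:F}
f_i=\pi_i-\pi_n=\sum_{|\bk|=m}\beta^i_{\bk}\binom m{\bk}x^{\bk},\qquad
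\beta^i_{\bk}=\alpha^i_{\bk}-\alpha^n_{\bk}.
\end{equation}
We write $p_k$ for the probability that there are exactly $k$ of them, under the following assumption.
\begin{itemize}
\item[(H)] The $\alpha^i_{\bk}$ are independent copies of a random variable $\alpha$ whose law does not depend on $d$. This law has a bounded density, which is bounded below by a positive constant on some interval, and $\E\exp(|\alpha|^\epsilon)<\infty$ for some $\epsilon>0$.
\end{itemize}

Let $S_q$ be the space of complex forms of degree $q$ in $n$ variables. We identify such a form with its restriction to $\{\ell=1\}$, a polynomial of degree at most $q$ in $x_1,\dots,x_N$. A \emph{system} is an $N$-tuple of forms, of degree $m$ unless stated otherwise. Its Jacobian determinant in the coordinates $x_1,\dots,x_N$ is denoted by $J_F$. On real systems, $\vol$ is Lebesgue measure in the coordinates $\beta$, and $\cQ$ is the cube $\{|\beta^i_{\bk}|\le1\}$.

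With $|z|_1=\sum|z_i|$, define
\[
\|f\|=\max_{z\in\CC^n,\ |z|_1\le1}|f(z)|,\qquad \|f\|_\Delta=\max_\Delta|f| .
\]
For a system we take the maximum over its components. If $f\in S_m$ has coefficients $\beta_{\bk}$ as in \eqref{eq:F}, then
\begin{equation}\label{eq:norms}
\|f\|_\Delta\le\|f\|\le\max_{\bk}|\beta_{\bk}|\le(m+1)^n\|f\| .
\end{equation}
The last inequality is Cauchy's estimate with radii $k_i/m$, together with $\binom m{\bk}(\bk/m)^{\bk}\ge(m+1)^{-n}$.

We also use Markov's inequality $\|\partial_if\|_\Delta\le Cm^2\|f\|_\Delta$ for polynomials of degree at most $m$ \cite{Wil74}. It implies that $\|f\|_\Delta\le m^C\|f\|_{L^2(\Delta)}$. By Taylor expansion, it also bounds $f$ and its first two derivatives by $m^C\|f\|_\Delta$ on the complex $m^{-2}$-neighbourhood of $\Delta$.

\subsection{Resultants and pluripotential theory}\label{sec:tools}

We recall some properties of the resultant $\Res(g_1,\dots,g_n)$ of forms of degrees $D_1,\dots,D_n$; see \cite[Chapter 3]{CLO05}. It is an absolutely irreducible polynomial with coprime integer coefficients, homogeneous of degree $\prod_{j\ne i}D_j$ in $g_i$, and it vanishes exactly when the forms have a common projective zero. It is multiplicative in each form, and is unchanged when a multiple of one form is added to another. A linear substitution $T$ multiplies it by $(\det T)^{D_1\cdots D_n}$.

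If $F=(g_1,\dots,g_N)$ has finitely many projective zeros, they have representatives $\zeta_\nu\in\CC^n\setminus\{0\}$, listed with multiplicity, for which Poisson's formula
\begin{equation}\label{eq:poisson}
\Res(F,g)=\prod_{\nu=1}^{D_1\cdots D_N}g(\zeta_\nu)
\end{equation}
holds for all forms $g$ of positive degree. Otherwise $\Res(F,g)=0$ for all such $g$.

An \emph{initial form} of a polynomial is the sum of its terms on a face of its Newton polytope. In the next theorem, $\operatorname{Vol}$ is normalized so that the standard lattice simplex has volume one.

\begin{theorem}[{\cite{KSZ92}, \cite[Chapter 8]{GKZ94}}]\label{thm:KSZ}
Let a finite set $A$ affinely generate $\Z^{N-1}$, and let $R_A$ be the sparse resultant of the $N$ Laurent polynomials $\sum_{v\in A}c_{i,v}t^v$. It has degree $\operatorname{Vol}(\operatorname{conv}A)$ in each of them. If $\mathcal T$ is the triangulation induced by a generic lifting of $A$, then $R_A$ has the initial form
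\[
\pm\prod_{\sigma\in\mathcal T}\big(\det(c_{i,v})_{i\le N,\,v\in\sigma}\big)^{\operatorname{Vol}(\sigma)} .
\]
\end{theorem}

\begin{theorem}[\cite{Ber98}]\label{thm:B}
Let $\mathcal D\subset\CC^M$ be a polydisc centred at the origin. Let $\Phi(t,z)$ be plurisubharmonic on $\CC\times\mathcal D$, with $\Phi(t,e^{i\theta}z)=\Phi(t,z)$ for all real $\theta$. Then $t\mapsto-\log\int_{\mathcal D}e^{-\Phi(t,z)}dz$ is subharmonic.
\end{theorem}

A \emph{weight} is a continuous plurisubharmonic function $w$ on $\CC^n\setminus\{0\}$ with $w(\lambda z)=w(z)+\log|\lambda|$. The basic example is $\phi(z)=\log|z|_1$. We normalize $dd^c$ so that $(dd^cw)^N$ is a probability measure on projective space. We use two facts from \cite[Chapter 5]{Kli91}.
\begin{itemize}
\item[(P1)] For every weight $w$ and $\delta>0$ there are finitely many forms $Q_i$ of a common degree $q$ with $|q^{-1}\log\max_i|Q_i|-w|<\delta$ (Siciak). By perturbing them and taking powers, we may assume that their coefficients lie in $\mathbb Q(\mathrm i)$, and we may make $q$ arbitrarily large without changing their number.
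\item[(P2)] Define $V\ge0$ on $\{\ell\ne0\}$ by $\cosh V(z)=|z|_1/|\ell(z)|$. This is the extremal function of $\Delta$ (Lundin, Baran). It is plurisubharmonic, it vanishes on $\Delta$, and $(dd^cV)^N$ is a probability measure on $\{\ell=1\}$ supported by $\Delta$.
\end{itemize}

The \emph{potential} of a random form $g$ of degree $D\ge1$, with $\E\log^+\|g\|<\infty$, is the function $D^{-1}\E\log|g(z)|$. Deterministic forms are allowed. The following lemma describes the usual height pairing (compare \cite{BGS94}) in the form that we need. Its proof is in Appendix~\ref{app:pairing}.

\begin{lemma}\label{lem:pairing}
There is a symmetric real function $\langle w_1,\dots,w_n\rangle$ of $n$ weights such that:
\begin{enumerate}
\item[1)] $\langle w,w_2,\dots,w_n\rangle-\langle w',w_2,\dots,w_n\rangle=\int(w-w')\,dd^cw_2\wedge\dots\wedge dd^cw_n$.
\item[2)] If independent random forms $g_i$ of degrees $D_i$ have potentials at most $w_i+\epsilon_i$, where $\epsilon_i\in\R$, then
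\[
\frac{\E\log|\Res(g_1,\dots,g_n)|}{D_1\cdots D_n}\le\langle w_1,\dots,w_n\rangle+\sum_i\epsilon_i .
\]
If the potentials are at least $w_i+\epsilon_i$, the reverse inequality holds.
\end{enumerate}
\end{lemma}

For a system $F$ and a weight $w$, put
\[
h(F,w)=m^{-N}\sum_\nu w(\zeta_\nu),
\]
with $\zeta_\nu$ as in \eqref{eq:poisson}, and put $h(F,w)=-\infty$ if $F$ has infinitely many projective zeros. Apply part 2) to $f_1,\dots,f_N$ and a complex Gaussian combination of the forms in (P1), whose potential approximates $w$. This gives
\begin{equation}\label{eq:height}
h(F,w)\le\langle\phi,\dots,\phi,w\rangle+\frac{N\log2}{m}\qquad\text{whenever }\|F\|\le2 .
\end{equation}

\subsection{From evolutionary games to volumes}

Let $v_k$ be the volume of the set of $F\in\cQ$ with exactly $k$ zeros in the interior of $\Delta$.

\begin{lemma}\label{lem:reduction}
Under {\rm(H)}, uniformly in $k$,
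\[
e^{-Cm^N}v_k\le p_k\le e^{Cm^N\log m}v_k+e^{-m^{n+1}} .
\]
\end{lemma}

\begin{proof}
There are $O(m^N)$ payoffs, and rescaling $F$ does not change its zeros. Given the payoffs of strategy $n$, the $\beta^i_{\bk}$ are independent and their densities are translates of that of $\alpha$. Their joint density is therefore at most $e^{Cm^N}$. Outside an event of probability $e^{-m^{n+1}}$ we have $F\in m^C\cQ$. This gives the upper bound.

Suppose that the density of $\alpha$ is at least $c$ on $[a-2r,a+2r]$. With probability at least $e^{-Cm^N}$, all $\alpha^n_{\bk}$ lie in $[a-r,a+r]$. The conditional density of $\beta$ is then at least $e^{-Cm^N}$ on $r\cQ$, which gives the lower bound.
\end{proof}

The rate function arises from a family of ellipsoids. For $0\le s\le1$ let
\[
\tau(s)=\int_0^s\artanh t\,dt=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big],
\]
and give the real forms of degree $m$ the Euclidean norm
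\[
|f|_s^2=\sum_{\bk}\beta_{\bk}^2+e^{2m\tau(s)}\|f\|_{L^2(\Delta)}^2 ,
\]
where $\Delta$ carries the uniform probability measure. Put $|F|_s^2=\sum_i|f_i|_s^2$, and let $\vol_s$ be the corresponding Euclidean volume on real systems.

\begin{lemma}\label{lem:ellipsoid}
The following hold uniformly in $s\in[0,1]$.
\begin{enumerate}
\item[1)] $\vol=\exp\big(-m^nI_n(s)+o(m^n)\big)\vol_s$.
\item[2)] If $f$ has degree at most $sm$ on $\{\ell=1\}$, then $|f|_s\le m^Ce^{m\tau(s)}\|f\|_\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrix of the polynomials $\binom m{\bk}x^{\bk}$ in $L^2(\Delta)$ is a multiple of the matrix of the Bernstein--Durrmeyer operator. By \cite{Der85}, its eigenspaces are the spaces of orthogonal polynomials of degree $j=0,\dots,m$ on $\Delta$. They have dimensions $\binom{j+N-1}{N-1}$, and the eigenvalues are
\[
\frac{N!\,(m!)^2}{(m-j)!\,(m+j+N)!}=\exp\big(-2m\tau(j/m)+O(\log m)\big).
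\]
Part 2) follows at once. Moreover,
\begin{align*}
\log\frac{\vol_s}{\vol}
&=Nm\sum_{j\le sm}\binom{j+N-1}{N-1}\big(\tau(s)-\tau(j/m)\big)+O(m^N\log m)\\
&=\frac{Nm^n}{(N-1)!}\int_0^st^{N-1}\big(\tau(s)-\tau(t)\big)\,dt+o(m^n).
\end{align*}
Integration by parts gives 1).
\end{proof}

We call a zero $x\in\Delta$ of a real system $F$ \emph{$\eta$-regular} if $|J_F(x)|\ge\eta$.

\begin{lemma}\label{lem:stable}
Let $0<\eta\le e^{-\sqrt m}$. Let $F$ be a real system and $G$ a complex system, with $\|F\|_\Delta\le1$ and $\|G\|_\Delta\le\eta^3$. The closed complex balls of radius $\eta^{3/2}$ about the $\eta$-regular zeros of $F$ are disjoint, and each contains exactly one zero of $F+G$. This zero is simple, and it is real if $G$ is real.
\end{lemma}

\begin{proof}
At an $\eta$-regular zero $x$ the inverse of the derivative $F'(x)$ has norm at most $m^C/\eta$. The map $z\mapsto z-F'(x)^{-1}(F+G)(z)$ therefore has derivative of norm at most $1/2$ on the ball of radius $2\eta^{3/2}$ about $x$. It moves $x$ by at most $m^C\eta^2\le\eta^{3/2}/2$. The contraction principle gives the assertions about $F+G$. Uniqueness in the larger ball for $G=0$ gives disjointness.
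\end{proof}

\section{Results}\label{sec:results}

Our main result is the following, with $I_n$ defined in \eqref{eq:I}.

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and assume {\rm(H)}. Then
\[
\lim_{d\to\infty}\ \max_{0\le k\le(d-1)^{n-1}}
\left|\frac{\log p_k}{d^{\,n}}+I_n\!\left(\frac{k^{1/(n-1)}}{d-1}\right)\right|=0 .
\]
\end{theorem}

The function $I_n$ is continuous on $[0,1]$. By compactness and Lemma~\ref{lem:reduction}, it suffices to show that
\begin{equation}\label{eq:goal}
m^{-n}\log v_k\longrightarrow-I_n(s)\qquad\text{whenever }m\to\infty,\quad k\le m^N,\quad k^{1/N}/m\to s .
\end{equation}

\subsection{Games with a prescribed number of equilibria}\label{sec:lower}

We start from a system with the maximal number of zeros, none of which is close to being degenerate. It is constructed in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:model}
There are constants $q_0$ and $C$ such that for every $q\ge q_0$ there is a real system $F_q$ of degree $q$, with $\|F_q\|_\Delta\le1$, which has $q^N$ zeros in $\Delta$. At each of them, $|J_{F_q}|$ and all $n$ coordinates are at least $\exp(-Cq^{2/3})$.
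\end{lemma}

Restricting to a smaller simplex produces any intermediate number of zeros.

\begin{lemma}\label{lem:exact}
Let $q_0\le q\le m$ and $0\le k\le q^N$. There is a real system $F$ of degree at most $q$ on $\{\ell=1\}$, with $\|F\|_\Delta\le1$, such that $F+G$ has exactly $k$ zeros in the interior of $\Delta$ for every real system $G$ with $\|G\|_\Delta\le\exp(-m^{4/5})$.
\end{lemma}

\begin{proof}
We use the coordinates $x=(x_1,\dots,x_N)$ and put $\kappa=\exp(-m^{3/4})$. By Lemma~\ref{lem:model}, and Lemma~\ref{lem:stable} with $\eta=\kappa^{1/2}$, the zeros $z$ of $F_q$ are at mutual distance at least $\kappa$ and satisfy $z_i\ge\kappa$ and $\sum_{i\le N}z_i\le1-\kappa$.

Choose $b$ uniformly in $[1,1+\kappa/2]^N$. For two distinct zeros, $\PP(|b\cdot(z-z')|<\kappa^3)\le C\kappa$. Hence there is a $b$ for which all the numbers $b\cdot z$ are $\kappa^3$-separated. They lie in $[\kappa,1-\kappa/2]$. Choose $t\in[\kappa/2,1]$, at distance at least $\kappa^3/2$ from all of them, so that exactly $k$ of them are below $t$. Put
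\[
A(x)=(tx_1/b_1,\dots,tx_N/b_N),\qquad F=F_q\circ A .
\]
The simplex $A\Delta\subset\Delta$ contains exactly $k$ zeros of $F_q$, and every zero of $F_q$ is at distance at least $\kappa^4$ from its boundary. The map $A^{-1}$ multiplies distances by a factor between $1$ and $4/\kappa$. So $F$ has $k$ zeros in $\Delta$, all at distance at least $\kappa^4$ from the boundary, and they are $\eta$-regular for $\eta=\kappa^{n+3}$.

We have $\|G\|_\Delta\le\eta^6$. By Lemma~\ref{lem:stable}, $F+G$ has exactly one zero within $\eta^{3/2}$ of each of these $k$ points, and it is real and internal.

Conversely, let $x\in\Delta$ be a zero of $F+G$, so that the components of $F_q(Ax)$ are at most $\eta^6$ in modulus. By Lemma~\ref{lem:stable} with $\eta^2$ in place of $\eta$, the system $F_q-F_q(Ax)$ has a simple zero within $\eta^3$ of each of the $q^N$ zeros of $F_q$. By B\'ezout's inequality for irreducible components \cite[Example 12.3.1]{Ful98}, it has no other zeros. Thus $Ax$ is within $\eta^3$ of a zero of $F_q$, which must lie in $A\Delta$. Consequently $x$ is within $4\eta^3/\kappa<\eta^{3/2}$ of one of the $k$ zeros of $F$, and it has already been counted.
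\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
Take $q=\max(q_0,\lceil k^{1/N}\rceil)$ and $s'=q/m$, so that $s'\to s$. Let $F$ be given by Lemma~\ref{lem:exact}. By Lemma~\ref{lem:ellipsoid}, there is a number $\lambda=m^{-C}e^{-m\tau(s')}$ with $|\lambda F|_{s'}\le1/2$. If $|H|_{s'}\le\exp(-m^{9/10})$, then $\lambda F+H\in\cQ$ and
\[
\|H/\lambda\|_\Delta\le m^C\exp(-m^{9/10})\le\exp(-m^{4/5}).
\]
Hence $\lambda F+H$ has exactly $k$ internal zeros. These systems form a Euclidean ball of dimension $O(m^N)$, whose $\vol_{s'}$-volume is $e^{o(m^n)}$. Lemma~\ref{lem:ellipsoid} now gives $v_k\ge\exp(-m^nI_n(s)+o(m^n))$.
\end{proof}

\subsection{Nearly degenerate equilibria}\label{sec:degenerate}

For the upper bound we will perturb the game, and most equilibria must survive the perturbation. We show here that the games for which this fails are negligible. Put
\[
\eta_0=\exp(-m^{3/2}),\qquad\theta=\frac1{4nN}.
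\]

\begin{proposition}\label{prop:degenerate}
The set of $F\in\cQ$ having more than $m^N/\log m$ zeros in $\Delta$ that are not $\eta_0$-regular has volume at most $\exp(-m^{n+1/4})$.
\end{proposition}

The proof uses the fact that a form of low degree cannot be small at many regular zeros.

\begin{lemma}\label{lem:spread}
Let $F\in\cQ$, $0<\eta\le e^{-m}$ and $1\le q\le m$, and let $P\in S_q$ have $\|P\|=1$. Then at most $Cqm^{N-1}$ of the $\eta^2$-regular zeros $x$ of $F$ satisfy $|P(x)|\le\eta^\theta$.
\end{lemma}

\begin{proof}
Let $Y$ be the number of these zeros. Choose $z$ with $|z|_1=|P(z)|=1$, and linear forms $\lambda_1,\dots,\lambda_N$ that vanish at $z$ and have orthonormal coefficient vectors. The system $G=(\lambda_1^m,\dots,\lambda_N^m)$ satisfies $\|G\|\le1$ and
\[
|\Res(G,P)|=|P(z/|z|_2)|^{m^N}\ge1 .
\]
This resultant is the leading coefficient of the polynomial $t\mapsto\Res(F+tG,P)$, which has degree $Nqm^{N-1}$. So there is a $t$ with $|t|=\eta^6$ and
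\[
|\Res(F+tG,P)|\ge\eta^{6Nqm^{N-1}} .
\]
Let $\zeta_\nu$ be the zeros of $F+tG$ as in \eqref{eq:poisson}. All of them satisfy $|P(\zeta_\nu)|\le|\zeta_\nu|_1^q$. By Lemma~\ref{lem:stable}, at least $Y$ of them satisfy $|P(\zeta_\nu)|\le2\eta^\theta|\zeta_\nu|_1^q$. By \eqref{eq:height} with $w=\phi$, we have $\prod_\nu|\zeta_\nu|_1\le e^{Cm^N}$. Therefore
\[
\eta^{6Nqm^{N-1}}\le(2\eta^\theta)^Ye^{Cqm^N}.
\]
Since $\log(1/\eta)\ge m$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degenerate}]
Let $q=\lfloor m/\log^3m\rfloor$. For each $\eta\le\eta_0$ fix an $\eta$-net of $\Delta$ with at most $C\eta^{-N}$ points. Call a sequence $x^1,\dots,x^M$ of net points, with $M\le\dim S_q$, \emph{triangular} if there are real forms $P_j\in S_q$ such that
\[
\|P_j\|=1,\qquad P_j(x^i)=0\ \ (i<j),\qquad|P_j(x^j)|\ge\eta^\theta/2 .
\]
Let $m^{C_0}$ be at least one plus the Lipschitz constants on $\Delta$ of $F$ and $J_F$, for all $F\in\cQ$. Let $\cB(\eta,M)$ be the set of $F\in\cQ$ such that $|F|$ and $|J_F|$ are at most $m^{C_0}\eta$ at all points of some triangular sequence of length $M$. We claim that
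\begin{equation}\label{eq:B}
\vol\cB(\eta,M)\le e^{Cm^N}\eta^{M/(3N)} .
\end{equation}

Fix a triangular sequence and its forms $P_j$, and let $X\subset\cQ$ be the corresponding set of systems. In the coordinates $x_1,\dots,x_N$, consider the random system
\[
G(x)=\sum_{j=1}^MP_j(x)^2\big(a_j+b_j(x-x^j)\big),
\]
where the components of $a_j\in\R^N$ and the scalars $b_j$ are independent and uniform on $[-m^{-C},m^{-C}]$. By \eqref{eq:norms}, $G\in\cQ$ if $C$ is large. Hence
\[
\vol X=\int_{2\cQ}\PP(F+G\in X)\,dF\le e^{Cm^N}\sup_F\PP(F+G\in X).
\]
The value and derivative of $G$ at $x^j$ involve only $(a_i,b_i)_{i\le j}$. Given the variables of index less than $j$, the condition on the value at $x^j$ has probability at most $(m^C\eta^{1-2\theta})^N$. Given $a_j$ as well, $J_{F+G}(x^j)$ is a monic polynomial of degree $N$ in $P_j(x^j)^2b_j$. The condition on the Jacobian thus has probability at most $m^C\eta^{1/N-2\theta}$. Summing over at most $(C\eta^{-N})^M$ sequences gives the bound $e^{Cm^N}(m^C\eta^{1/N-2n\theta})^M$. This proves \eqref{eq:B}.

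Put $\eta_i=\eta_0^{2^i}$, and let $i_*=O(\log m)$ be the first index with $\eta_{i_*}\le e^{-m^{n+1}}$. Let $F$ belong to the set in the proposition. If it has a zero in $\Delta$ with $|J_F|<\eta_{i_*}$, then $F\in\cB(\eta_{i_*},1)$, with $P_1=\ell^q$.

Otherwise, for some $i<i_*$, at least $cm^N/\log^2m$ zeros satisfy $\eta_i^2\le|J_F|<\eta_i$. This is more than the bound in Lemma~\ref{lem:spread}. Given fewer than $\dim S_q$ net points, there is a real $P\in S_q$ of norm one that vanishes at them. By Lemma~\ref{lem:spread}, $|P|>\eta_i^\theta$ at one of these zeros, and we add a nearest net point to the sequence. Repeating this shows that $F\in\cB(\eta_i,\dim S_q)$.

Finally, $\dim S_q\cdot\log(1/\eta_0)\ge cm^{n+1/2}/\log^{3N}m$. The proposition follows by adding the $O(\log m)$ bounds \eqref{eq:B}.
\end{proof}

\subsection{A volume inequality for real systems}\label{sec:volume}

The next theorem is the main step of the upper bound. In this section $\eta=\eta_0^3$.

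\begin{theorem}\label{thm:volume}
Let $W$ be a weight with $W(\bar z)=W(z)$. For each $m$ let $|\cdot|_*$ be a Euclidean norm on real forms of degree $m$ such that, uniformly in $f$,
\begin{equation}\label{eq:star}
|f|_*\le e^{o(m)}\sup_{z\ne0}|f(z)|e^{-mW(z)} .
\end{equation}
Let $\vol_*$ be the corresponding volume on real systems. Let $\cA_m\subset\cQ$ be Borel sets such that
\begin{equation}\label{eq:hyp}
h(F+G,W)\le\langle W,\dots,W\rangle+o(1),
\end{equation}
uniformly over $F\in\cA_m$ and complex systems $G$ with $\|G\|\le\eta$. Then $\vol_*\cA_m\le e^{o(m^n)}$.
\end{theorem}

We will restrict real systems to many complex hypersurfaces $\{g=0\}$. On each of them the restrictions fill almost all of a complex vector space, so that Theorem~\ref{thm:B} becomes available. We use forms of a fixed degree $D\ge3$ which, in suitable linear coordinates $X=Tx$, have the shape
\begin{equation}\label{eq:shape}
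g=X_1^{D-1}X_3-X_2^D+X_3^2\,g_0,\qquad g_0\in S_{D-2}.
\end{equation}
When $n=2$, $X_3$ stands for $X_1$. Put
\[
r=\dim(S_m/gS_{m-D})=\frac{Dm^{N-1}}{(N-1)!}+O(m^{N-2}).
\]
The estimate on one hypersurface, proved in Appendix~\ref{app:resultant}, is as follows.

\begin{proposition}\label{prop:resultant}
Let $g$ have the shape \eqref{eq:shape}, with $T$, $T^{-1}$ and $g_0$ in fixed bounded sets. Let $P_1,\dots,P_r\in S_m$ be a basis modulo $g$. Let $\Lambda$ be the determinant, in the monomial basis of $S_m$, of $P_1,\dots,P_r$ and the forms $gx^{\bk}$, $|\bk|=m-D$. Let $|\log\rho|\le Cm^N$, and consider the complex systems $F$ such that
\[
\|F\|\le2,\qquad|\Res(F+G,g)|\le\rho\quad\text{whenever }\|G\|\le\eta/2 .
\]
Their coordinate vectors modulo $g$ form a subset of $\CC^{Nr}$ of Lebesgue measure at most
\[
\rho^{2/(N-1)!}\,|\Lambda|^{-2N}e^{o(m^N)},
\]
with an additional factor $|\disc g|^{-1}$ when $n=2$. The error term is uniform.
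\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Write $\omega=\langle W,\dots,W\rangle$ and fix $\delta>0$. Constants may depend on $W$ and $\delta$.

\medskip\noindent\emph{Step 1: random hypersurfaces.}
Take forms $Q_i$ of degree $D-2$ that approximate $W$ within $\delta/2$, as in (P1). Let $Y=(I+E)x$, where $E$ is a complex matrix. The real and imaginary parts of the entries of $E$, and those of further complex variables $\xi_i$, are independent and uniform on $[-1/(4n),1/(4n)]$. Choose a rational $\epsilon>0$ such that $\epsilon|Y_j|\le e^W$ always holds, and put
\[
g=\epsilon^D\big(Y_1^{D-1}Y_3-Y_2^D\big)+Y_3^2\sum_i\xi_iQ_i ,
\]
again with $Y_3=Y_1$ if $n=2$. This has the shape \eqref{eq:shape}, with $X=\epsilon Y$.

For all complex $a,a'$ we have $\E\log|a\xi_i+a'|\ge\log|a|-C$. It follows that
\[
\E\log|g(z)|\ge2\log|z|_1+\log\max_i|Q_i(z)|-C,
\]
with $C$ independent of $D$. Also $|g|\le Ce^{D(W+\delta/2)}$. We may therefore fix $D$ so large that
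\begin{equation}\label{eq:g}
D^{-1}\log|g|\le W+\delta\quad\text{surely},\qquad D^{-1}\E\log|g|\ge W-\delta .
\end{equation}
The form $\bar g$ with conjugate coefficients satisfies the same bounds.

Let $L=\lfloor m/(2D)\rfloor$, take independent copies $g_1,\dots,g_L$ of $g$, and put
\[
\mathcal G=\{g_1,\bar g_1,\dots,g_L,\bar g_L\}.
\]
Almost surely no $n$ members of $\mathcal G$ have a common zero. Indeed, their resultant is a polynomial in the complex parameters and their conjugates. If it vanished identically, it would also vanish when the parameters and their conjugates are treated as independent variables. It would then vanish for independent copies of $g$ and $\bar g$, contrary to \eqref{eq:g} and Lemma~\ref{lem:pairing}.

\medskip\noindent\emph{Step 2: interpolation coordinates.}
For an $N$-element subset $\sigma\subset\mathcal G$, let $\Pi_\sigma$ be the product of the members of $\mathcal G\setminus\sigma$. Put $b=m-(2L-N)D$, so that $ND\le b<(N+2)D$.

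The spaces $\Pi_\sigma S_b$ span $S_m$. To see this, we show by induction on $j\ge N$ that, for any $j$ members of $\mathcal G$, the products omitting $N$ of them generate all forms of degree at least $jD$. The case $j=N$ is trivial. For $j>N$, any $n$ of the members generate all forms of degree greater than $n(D-1)$, by Macaulay's theorem. Write the given form as a combination of these $n$ members. Then apply the induction hypothesis to each coefficient, with the corresponding member removed from the list.

Each $\sigma$ is a regular sequence, so the quotient by the ideal $(\sigma)$ has dimension $D^N$ in degree $b$. Choose a space $B_\sigma\subset S_b$, spanned by $D^N$ monomials, which maps isomorphically onto this quotient. We take $B_{\bar\sigma}=B_\sigma$. Modulo $(\sigma)$, the form $\Pi_\sigma$ is not a zero divisor and all other $\Pi_{\sigma'}$ vanish. Hence the sum of the spaces $\Pi_\sigma B_\sigma$ is direct. For the same reason, the sum of those with $g_j\in\sigma$ injects into $S_m/g_jS_{m-D}$.

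Call a subset of $\mathcal G$ \emph{split} if it contains no pair $\{g_j,\bar g_j\}$. The spaces $\Pi_\sigma B_\sigma$ with $\sigma$ split have total dimension
\begin{equation}\label{eq:dim}
\binom LN(2D)^N=\dim S_m-O(m^{N-1}).
\end{equation}
Those with $\sigma$ split and $g_j\in\sigma$ have total dimension
\[
r'=\binom{L-1}{N-1}2^{N-1}D^N=r-O(m^{N-2}).
\]
For each $j$, list their generators $\Pi_\sigma x^{\bk}$ as $P_1,\dots,P_{r'}$. By the spanning property, this list extends to a basis $P_1,\dots,P_r$ modulo $g_j$ by further forms $\Pi_\sigma x^{\bk}$ with $g_j\in\sigma$ and $|\bk|=b$. Let $\Lambda_j$ be the determinant attached to this basis in Proposition~\ref{prop:resultant}.

We make all these choices of index sets and monomials at one sample in which no $n$ members have a common zero. Their validity is expressed by the non-vanishing of polynomials in the parameters, so the same choices are valid almost surely.

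\medskip\noindent\emph{Step 3: the determinants.}
Regard the coefficients of the $2L$ members of $\mathcal G$ as independent indeterminates. Then $\Lambda_j$ is an integer polynomial of total degree
\[
r(2L-N)+\dim S_{m-D}=\frac{n\,m^N}{N!}+O(m^{N-1}).
\]
Suppose that an $n$-element subset $\chi$ containing $g_j$ has a common zero. Every $\Pi_\sigma$ has a factor in $\chi$, so all the forms defining $\Lambda_j$ vanish at that point, and $\Lambda_j=0$. Thus $\Res(\chi)$ divides $\Lambda_j$. These resultants are distinct irreducible polynomials, so
\[
\Lambda_j=\Theta_j\prod_{\chi\ni g_j,\ \chi\text{ split}}\Res(\chi)
\]
with an integer polynomial $\Theta_j$. The product has $2^N\binom{L-1}N=(m/D)^N/N!+O(m^{N-1})$ factors, each of total degree $nD^N$. Hence $\deg\Theta_j=O(m^{N-1})$.

Now substitute the real random parameters. Then $\Theta_j$ becomes a nonzero polynomial of degree $O(m^{N-1})$. Its coefficients lie in $\mathbb Q(\mathrm i)$ and have a common denominator at most $e^{Cm^{N-1}}$. For each real parameter $u$ we have $\E\log|u-a|\ge-C$ for all $a\in\CC$. Factoring in one parameter at a time, and passing each time to the leading coefficient, gives $\E\log|\Theta_j|\ge-Cm^{N-1}$.

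The members of a split subset are independent. By \eqref{eq:g} and Lemma~\ref{lem:pairing}, $\E\log|\Res(\chi)|\ge D^n(\omega-n\delta)$. We can therefore fix a sample, with all the almost sure properties above, for which
\begin{equation}\label{eq:Lambda}
\sum_{j=1}^L\log|\Lambda_j|\ge\frac{LDm^N}{N!}(\omega-n\delta)-Cm^N .
\end{equation}
When $n=2$, we choose the sample so that \eqref{eq:Lambda} holds with $|\Lambda_j|\,|\disc g_j|^{1/2}$ in place of $|\Lambda_j|$. This is possible because $\disc g$ is a polynomial in the parameters that is nonzero at $\xi=0$, so that $\E\log|\disc g|$ is finite.

\medskip\noindent\emph{Step 4: the volume.}
By \eqref{eq:dim}, every real system can be written uniquely as
\[
F=K+\sum_{\sigma\text{ split}}\Pi_\sigma c_\sigma,\qquad c_\sigma\in B_\sigma^N,\quad c_{\bar\sigma}=\overline{c_\sigma},
\]
where $K$ lies in the $|\cdot|_*$-orthogonal complement of the space of such sums. This complement has dimension $O(m^{N-1})$. No split $\sigma$ equals $\bar\sigma$. We use as coordinates the real and imaginary parts of the monomial coefficients of $c_\sigma$, for one $\sigma$ in each conjugate pair.

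Fix $K$, and let $Z_K$ be the set of $c$ for which $F\in\cA_m$. Let $\mathrm{pr}_j$ retain the coordinates belonging to the pairs $\{\sigma,\bar\sigma\}$ with $g_j\in\sigma$. Each coordinate is retained by exactly $N$ of these projections. The generalized Loomis--Whitney inequality \cite{Fin92} then gives, with $|\cdot|$ denoting Lebesgue measure,
\begin{equation}\label{eq:LW}
|Z_K|^N\le\prod_{j=1}^L|\mathrm{pr}_jZ_K| .
\end{equation}

By \eqref{eq:poisson}, \eqref{eq:hyp} and \eqref{eq:g}, all $F\in\cA_m$ and $\|G\|\le\eta$ satisfy
\[
|\Res(F+G,g_j)|\le\rho:=\exp\big(Dm^N(\omega+2\delta)\big).
\]
Modulo $g_j$, only the terms with $g_j\in\sigma$ survive. So, up to a translation determined by $K$, the coordinates of $F$ in the basis $P_1,\dots,P_r$ are $(\mathrm{pr}_jc,0)$. Add to each component of $F$ any combination of $P_{r'+1},\dots,P_r$ with complex coefficients of modulus at most $\eta e^{-Cm}$. For $C$ large the added system has norm at most $\eta/2$, and the result satisfies the conditions of Proposition~\ref{prop:resultant}. There are $O(m^{N-2})$ added coefficients, so they range over a set of measure $\exp(-O(m^{N-1/2}))$. Consequently
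\[
\log|\mathrm{pr}_jZ_K|\le\frac{2\log\rho}{(N-1)!}-2N\log|\Lambda_j|+o(m^N),
\]
with the same modification of $|\Lambda_j|$ as above when $n=2$. On summing over $j$ and using \eqref{eq:Lambda}, the terms in $\omega$ cancel. Since $2LD\le m$, \eqref{eq:LW} yields
\[
\log|Z_K|\le(n+2)\delta m^n+o(m^n).
\]

By \eqref{eq:g} and \eqref{eq:star}, the real basis vectors corresponding to the coordinates $c$ have $|\cdot|_*$-norm at most $e^{\delta m+o(m)}$. By Hadamard's inequality, the Jacobian from these coordinates to Euclidean volume is at most $\exp(N\delta m^n+o(m^n))$. For $F\in\cQ$ we also have $|K|_*\le|F|_*\le e^{Cm}$, so $K$ ranges over a set of volume at most $e^{Cm^N}$. Hence
\[
\log\vol_*\cA_m\le(2n+1)\delta m^n+o(m^n).
\]
Since $\delta$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Games with many equilibria}\label{sec:upper}

We now choose a weight for which many real zeros imply \eqref{eq:hyp}.

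\begin{proposition}\label{prop:upper}
Let $0<s<1$. The set $\cA_m$ of $F\in\cQ$ with at least $(sm)^N$ zeros in $\Delta$ that are $\eta_0$-regular satisfies
\[
\vol\cA_m\le\exp\big(-m^nI_n(s)+o(m^n)\big).
\]
\end{proposition}

\begin{proof}
Let $V$ be as in (P2), so that $\phi=\log|\ell|+\log\cosh V$. Put $V_0=\artanh s$ and $\Omega=\{\ell\ne0,\ V<V_0\}$. Define $U=W=\phi$ outside $\Omega$, and on $\Omega$ put
\[
U=\log|\ell|+\log\cosh V_0,\qquad W=U-s(V_0-V).
\]
The function $U$ is the maximum of $\phi$ and $\log|\ell|+\log\cosh V_0$, so it is a weight. On $\{\ell\ne0\}$ we have $W=\log|\ell|+\psi(V)$, where $\psi$ is obtained from $\log\cosh$ by replacing it on $[0,V_0]$ with its tangent at $V_0$. Since $\psi$ is convex and increasing, and $W=\phi$ near $\{\ell=0\}$, $W$ is a weight as well. It is invariant under conjugation, and
\[
W\le\phi\le U\ \text{ everywhere},\qquad W=-\tau(s)\ \text{ and }\ U-W=sV_0\ \text{ on }\Delta .
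\]
If $|f|\le e^{mW}$, then $\|f\|\le1$ and $\|f\|_\Delta\le e^{-m\tau(s)}$. By \eqref{eq:norms}, the norm $|\cdot|_s$ therefore satisfies \eqref{eq:star}.

We next use part 1) of Lemma~\ref{lem:pairing}. The function $\phi-W$ vanishes outside the open set $\Omega$, and $dd^cU=0$ on $\Omega$. Replacing one argument at a time gives
\[
\langle\phi,\dots,\phi,U\rangle=\langle W,\dots,W,U\rangle .
\]
The function $U-W$ also vanishes outside $\Omega$. On $\Omega$ we have $(dd^cW)^N=s^N(dd^cV)^N$, a measure of mass $s^N$ on $\Delta$. Therefore
\begin{equation}\label{eq:balance}
\langle\phi,\dots,\phi,U\rangle=\langle W,\dots,W\rangle+s^{N+1}V_0 .
\end{equation}

Let $F\in\cA_m$ and $\|G\|\le\eta_0^3$. If $F+G$ has infinitely many projective zeros, \eqref{eq:hyp} is trivial. Otherwise, by Lemma~\ref{lem:stable}, at least $(sm)^N$ of its zeros are within $\eta_0^{3/2}$ of $\Delta$. At these zeros $U-W=sV_0+o(1)$, and at all others $U-W\ge0$. Using \eqref{eq:height} and \eqref{eq:balance}, we obtain
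\[
h(F+G,W)\le h(F+G,U)-s^{N+1}V_0+o(1)\le\langle W,\dots,W\rangle+o(1).
\]
Theorem~\ref{thm:volume} gives $\vol_s\cA_m\le e^{o(m^n)}$, and Lemma~\ref{lem:ellipsoid} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
For $s=0$ it suffices to note that $v_k\le\vol\cQ\le e^{Cm^N}$. Let $s>0$ and take $0<s'<s$. For large $m$ we have $k-m^N/\log m\ge(s'm)^N$. Propositions~\ref{prop:degenerate} and~\ref{prop:upper} give
\[
v_k\le\exp(-m^{n+1/4})+\exp\big(-m^nI_n(s')+o(m^n)\big).
\]
Letting $s'$ increase to $s$ proves \eqref{eq:goal}, and hence Theorem~\ref{thm:main}.
\end{proof}

\subsection{The maximal number of equilibria and stable equilibria}\label{sec:consequences}

\begin{corollary}\label{cor:max}
Fix $n\ge2$ and assume {\rm(H)}. As $d\to\infty$, the probability of $(d-1)^{n-1}$ internal equilibria is $\exp(-(c_n+o(1))d^{\,n})$, where
\[
c_n=\frac1{(n-2)!}\sum_{j=0}^\infty\frac1{(2j+1)(2j+n+1)} .
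\]
\end{corollary}

\begin{proof}
Take $k=(d-1)^{n-1}$ in Theorem~\ref{thm:main}, and integrate the power series of $\artanh$ in \eqref{eq:I}.
\end{proof}

Partial fractions give the values in Table~\ref{tab:c}.

\begin{table}[ht]
\centering
\caption{The constant $c_n$ for small numbers of strategies.}\label{tab:c}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccc}
$n$&2&3&4&5&6\\ \hline
$c_n$&$1/2$&$(1+2\log2)/6$&$1/6$&$(3+4\log2)/120$&$23/2160$
\end{tabular}
\end{table}

For two strategies the rate function is $I_2(s)=\frac12\big(s-(1-s^2)\artanh s\big)$, with $I_2(1)=\frac12$. In this case we can also count the stable equilibria.

\begin{corollary}
Let $n=2$ and assume {\rm(H)}. As $d\to\infty$, uniformly for $0\le j\le\lfloor d/2\rfloor$, the probability of exactly $j$ stable internal equilibria is
\[
\exp\big(-d^{\,2}I_2(2j/d)+o(d^{\,2})\big).
\]
\end{corollary}

\begin{proof}
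Almost surely all equilibria are simple, so stable and unstable ones alternate. The probability is thus at most $p_{2j-1}+p_{2j}+p_{2j+1}$, where terms with an index outside $[0,m]$ are zero. If $2j\le m$, it is at least $p_{2j}$. If $2j=m+1$, it equals $p_m/2$, because $F$ and $-F$ have the same law. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The law of the payoffs enters Theorem~\ref{thm:main} only through Lemma~\ref{lem:reduction}. The proof of that lemma also applies when the $\beta^i_{\bk}$ are independent standard normal variables, as in \cite{DH16a}. Theorem~\ref{thm:main} and Corollary~\ref{cor:max} therefore hold in that model too.
\end{remark}

\section{Discussion}\label{sec:discussion}

The estimates in \cite{DH16a,DTH19} showed that two-strategy games with the maximal number of equilibria are polynomially, and then exponentially, rare in $d$. Under (H), the true probability is $e^{-d^2/2+o(d^2)}$, and each further strategy raises the power of $d$ in the exponent by one.

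The lower bound explains the form of the rate. Expand the fitness differences in orthogonal polynomials on the simplex. Averaging over the composition of the group damps the component of degree $j$ by a factor of about $e^{-m\tau(j/m)}$. We obtain $(sm)^N$ equilibria by making all components of degree below $sm$ as small as the component of degree $sm$. The probability of doing so is $\exp(-m^nI_n(s)+o(m^n))$, and the remaining conditions cost nothing at this order. The upper bound shows that no other mechanism is cheaper.

For univariate polynomials, large deviation principles at quadratic speed were proved by Zeitouni and Zelditch \cite{ZZ10} and, for real coefficients, by Butez \cite{But16}. Our case $n=2$ is close in spirit to these results. In several variables, Shiffman, Zelditch and Zrebiec \cite{SZZ08} found the speed $m^n$ for deviations of the zero set of a single complex polynomial. Upper bounds on the probability that a real hypersurface or complete intersection has nearly maximal topology are due to Gayet and Welschinger \cite{GW11}, Diatta and Lerario \cite{DL22}, and Ancona \cite{Anc23}. The role of the damping of high-degree components is already apparent in \cite{DL22}. We are not aware of an earlier exact rate for the number of real zeros of a system in two or more variables at the scale of the B\'ezout number.

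Several of our ingredients are classical. The coordinates in the proof of Theorem~\ref{thm:volume} adapt the interpolation scheme of Chung and Yao \cite{CY77} from hyperplanes to hypersurfaces. Comparing the integrability of a polynomial with that of an initial monomial is a familiar use of semicontinuity of singularity exponents \cite{DK01}, and Theorem~\ref{thm:B} makes it quantitative. Here we apply it to a vertex of the resultant polytope with almost equal exponents, and transfer the result to real systems by \eqref{eq:LW}.

Theorem~\ref{thm:main} leaves several questions untouched. When $k=o(d^{\,n-1})$ it says only that $\log p_k=o(d^{\,n})$; for the event of no equilibrium with two strategies, see \cite{CDP19}. Our estimates are not uniform in $n$, and they do not cover discrete payoffs. For $n\ge3$ we have not determined how many of the equilibria are stable.

\section{Appendix}

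\subsection{Proof of Lemma~\ref{lem:pairing}}\label{app:pairing}

For independent random forms put
\[
[g_1,\dots,g_n]=\frac{\E\log|\Res(g_1,\dots,g_n)|}{D_1\cdots D_n}\in[-\infty,\infty).
\]
Condition on all forms except one and use \eqref{eq:poisson}. If the potential of $g_1$ is at most that of $g_1'$ plus $\epsilon$, this gives
\begin{equation}\label{eq:mono}
[g_1,g_2,\dots,g_n]\le[g_1',g_2,\dots,g_n]+\epsilon ,
\end{equation}
and the same holds in every argument.

By (P1), each weight is a uniform limit of potentials of forms $\sum\xi_iQ_i$, where the $\xi_i$ are independent standard complex normal variables and the $Q_i$ have no common zero. Indeed, such a form of degree $q$ has potential $(2q)^{-1}\log\sum|Q_i|^2+\mathrm{const}/q$. For these forms the bracket is finite, by comparison with standard normal linear forms. By \eqref{eq:mono}, the brackets converge as the potentials converge uniformly to $w_1,\dots,w_n$, and the limit does not depend on the approximations. We define $\langle w_1,\dots,w_n\rangle$ to be this limit. Part 2) follows from \eqref{eq:mono}.

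For such Gaussian forms $g_2,\dots,g_n$, the expected normalized counting measure of the common zeros is the wedge product of $dd^c$ of their potentials \cite[Section 2]{SZ08}. Together with \eqref{eq:poisson}, this proves part 1) for their potentials. The general case follows because mixed Monge--Amp\`ere measures converge weakly under uniform convergence of the weights \cite[Chapter 3]{Kli91}. \qed

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}

Write $x_i=y_i^2$, which maps the unit sphere of $\R^n$ onto $\Delta$. For $a\in\R^n$, a \emph{long block} is the product
\[
\prod_{\varepsilon\in\{\pm1\}^N}(\varepsilon_1a_1y_1+\dots+\varepsilon_Na_Ny_N+a_ny_n).
\]
It is even in each $y_i$, so it is a form of degree $2^{N-1}$ in $x$. A \emph{short block} for the $i$th equation is $(a_iy_i+a_ny_n)(-a_iy_i+a_ny_n)$, which is linear in $x$. Let $f_i$ be the product of $\lfloor q/2^{N-1}\rfloor$ long blocks and fewer than $2^{N-1}$ short blocks, of total degree $q$ in $x$. The parameters of all blocks are independent centred normal variables, with the variance chosen so that $\E\log|a_1|=0$. Each $f_i$ is a product of $2q$ real linear forms in $y$.

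At a fixed unit vector $y$, the logarithm of the modulus of a long block has mean zero and exponential tails, uniformly in $y$. By Bernstein's inequality, a product of at most $q$ independent long blocks has modulus in
\begin{equation}\label{eq:range}
[\exp(-q^{2/3}),\ \exp(q^{2/3})]
\end{equation}
except with probability $2\exp(-cq^{1/3})$. With probability tending to one, all parameters are at most $q$ in modulus. Applying \eqref{eq:range} on a $q^{-3}$-net of $\Delta$ and using Markov's polynomial inequality, we find that $\|f_i\|_\Delta\le\exp(2q^{2/3})$ with probability tending to one.

Choose one linear factor $\lambda_i$ from each $f_i$; there are $(2q)^N$ choices. Let $\zeta\in\R^n$ be the cross product of $\lambda_1,\dots,\lambda_N$. Call a factor \emph{special} if it is not chosen and lies either in a short block or in the block of a chosen factor. The number of special factors is bounded.

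We claim that each $\zeta_j$, and $\lambda(\zeta)$ for each special $\lambda$, is a nonzero polynomial in the parameters. Taking $\lambda_i=y_i-y_n$ for all $i$ makes $\zeta$ a nonzero multiple of $\mathbf 1=(1,\dots,1)$. This settles the $\zeta_j$, and also the special factors from blocks without a chosen factor. A special factor in the block of $\lambda_i$ has the form $\lambda_i(\varepsilon_1y_1,\dots,\varepsilon_ny_n)$, with $\varepsilon_n=1$ and $\varepsilon\ne\mathbf 1$. For a short block, the same choice gives $\lambda_i(\varepsilon)\ne0$. For a long block, we obtain $\lambda_i(\varepsilon)\ne0$ by slightly perturbing $\lambda_i$ among the forms vanishing at $\mathbf 1$. This proves the claim.

Up to renaming the variables, only finitely many polynomials occur here. Each has modulus at least $e^{-\sqrt q}$ except with probability $Ce^{-c\sqrt q}$. The long blocks without a chosen factor are independent of $y=\zeta/|\zeta|_2$, so \eqref{eq:range} applies to them at $y$. A union bound shows that, with probability tending to one, the following quantities are at least $\exp(-Cq^{2/3})$ for every choice of factors:
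\[
|\zeta|_2,\qquad|y_j|\ \ (j\le n),\qquad|(f_i/\lambda_i)(y)|\ \ (i\le N).
\]

In particular, different choices give different projective points $y$. The map $y\mapsto x$ identifies at most $2^N$ of them, so we obtain at least $q^N$ zeros in $\Delta$. The Jacobian of $(f_1,\dots,f_N)$ on the sphere at $y$ has modulus $|\zeta|_2\prod_i|(f_i/\lambda_i)(y)|$. The Jacobian of $y\mapsto x$ is bounded, so the Jacobian with respect to $x$ has modulus at least $\exp(-Cq^{2/3})$. By B\'ezout's inequality there are exactly $q^N$ zeros. Dividing each $f_i$ by $\exp(2q^{2/3})$ gives $F_q$. \qed

\subsection{Proof of Proposition~\ref{prop:resultant}}\label{app:resultant}

\emph{Step 1: normalization.}
Passing to the coordinates $X$ rescales the resultant by the power $Dm^N$ of $\det T$. It rescales $\Lambda$ in the same direction by the power
\[
\binom{m+N}n-\binom{m-D+N}n=\frac{Dm^N}{N!}+O(m^{N-1}).
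\]
So $\rho^{2/(N-1)!}|\Lambda|^{-2N}$ changes by a factor $e^{O(m^{N-1})}$, and we may work in the coordinates $X$.

The form $-g$ is monic of degree $D$ in $X_2$. The monomials $X^{\bk}$ with $|\bk|=m$ and $k_2<D$ therefore form a basis modulo $g$, and the determinant attached to this basis is $\pm1$. Let $c\in\CC^{Nr}$ be the coordinates of a system in this basis. Let $F_c$ be the corresponding combination of monomials, and put $R(c)=\Res(F_c,g)$. The change from the basis $(P_i)$ to this one multiplies measure by $|\Lambda|^{2N}$.

Division by $g$ increases coefficients by a factor at most $e^{Cm}$. It is therefore enough to prove that
\begin{equation}\label{eq:Z}
|Z|\le\rho^{2/(N-1)!}e^{o(m^N)},
\end{equation}
with the extra factor when $n=2$. Here $Z$ is the set of $c$ in the polydisc $\mathcal D$ of radius $e^{Cm}$ about the origin such that $|R|\le\rho$ on the polydisc of radius $\eta e^{-Cm}$ about $c$. Put
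\[
\gamma=\frac{1-1/m}{(N-1)!}.
\]

If $n=2$, we may assume that $\disc g\ne0$. Then $R$ is, up to sign, the product of the values of $F_c(1,\cdot)$ at the $D$ roots of $g(1,\cdot)$. Taking these values as coordinates gives $\int_{\mathcal D}|R|^{-2\gamma}\le m^C|\disc g|^{-1}$. Since $|Z|\le\rho^{2\gamma}\int_{\mathcal D}|R|^{-2\gamma}$, the claim follows. From now on $n\ge3$.

\medskip\noindent\emph{Step 2: a vertex with almost equal exponents.}
We show that the Newton polytope of $R$ has a vertex $a=a'+a''$ whose coefficient is a nonzero integer, where $a'$ and $a''$ are nonnegative integer vectors and
\begin{equation}\label{eq:vertex}
\max_ia_i'\le(N-1)!,\qquad|a''|_1=O(m^{N-2}).
\end{equation}

Give $X_1$ the weight $D$, $X_2$ the weight $D-1$, and the other variables weight zero. The part of $g$ of highest weight is $g_\infty=X_1^{D-1}X_3-X_2^D$. The polynomial $\Res(F_c,g_\infty)$ is nonzero, because our monomials also span $S_m$ modulo $g_\infty$. By the transformation rule for diagonal substitutions, it is an initial form of $R$.

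The hypersurface $g_\infty=0$ contains the points $(t^D,t^{D-1},1,X_4,\dots,X_n)$. On them, $X^{\bk}$ becomes the monomial with exponent
\[
v=\big(Dk_1+(D-1)k_2,\ k_4,\dots,k_n\big)\in\Z^{N-1}.
\]
Since $0\le k_2<D$, the map $\bk\mapsto v$ is injective. Its image $A$ has convex hull
\[
\{v\ge0:\ v_1/D+v_2+\dots+v_{N-1}\le m\},
\]
of normalized volume $Dm^{N-1}$. Solving for $k_2$ modulo $D$ shows that $A$ contains all lattice points of this simplex outside a bounded distance from its boundary.

The polynomial $\Res(F_c,g_\infty)$ vanishes whenever the associated Laurent polynomials have a common zero in the torus. It is therefore divisible by $R_A$, which is irreducible with coprime integer coefficients. The two have the same degree, so $\Res(F_c,g_\infty)$ is a nonzero integer multiple of $R_A$.

Consider the standard triangulation of $\R^{N-1}$, whose simplices have the ordered vertices
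\[
v,\quad v+e_{j_1},\quad v+e_{j_1}+e_{j_2},\quad\dots,\quad v+e_{j_1}+\dots+e_{j_{N-1}},
\]
where $v\in\Z^{N-1}$ and $(j_1,\dots,j_{N-1})$ is a permutation. It is induced by the lifting $\sum_iv_i^2+\sum_{i<j}(v_i-v_j)^2$. A small generic perturbation of this lifting on $A$ gives a triangulation $\mathcal T$ that contains every standard simplex with vertices in $A$. These simplices have volume one, and the others have total volume $O(m^{N-2})$.

Take the initial form given by Theorem~\ref{thm:KSZ}. Next give $c_{i,v}$ the weight $i\,\mu(v)$, where $\mu$ is a linear function with positive coefficients that is injective on $A$. By the rearrangement inequality, each determinant has a unique term of highest weight. For a standard simplex, this term pairs the $i$th equation with the $i$th vertex in the order above.

We have reached a single monomial by taking successive initial forms, so its exponent $a$ is a vertex of the Newton polytope of $R$. Let $a'$ be the contribution of the standard simplices and $a''$ that of the others. A given lattice point is the $i$th vertex of exactly $(N-1)!$ standard simplices of $\R^{N-1}$. This proves \eqref{eq:vertex}.

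\medskip\noindent\emph{Step 3: comparison with a monomial.}
Put $H=\partial^{a''}R/a''!$. This polynomial is homogeneous, and $a'$ is a vertex of its Newton polytope, with a nonzero integer coefficient. By Cauchy's estimate and \eqref{eq:vertex},
\begin{equation}\label{eq:H}
|H|\le\rho\,(e^{Cm}/\eta)^{|a''|_1}\le\rho\,e^{Cm^{N-1/2}}\qquad\text{on }Z .
\end{equation}

Choose an integer vector $u$ such that $a'$ is the unique exponent of $H$ maximizing the scalar product with $u$. Then
\[
H_t(c)=t^{u\cdot a'}H\big(t^{-u_1}c_1,\dots,t^{-u_{Nr}}c_{Nr}\big)
\]
is a polynomial in $(t,c)$, homogeneous in $c$. We have $H_1=H$, and $H_0$ is a nonzero integer multiple of $c^{a'}$. For $\epsilon>0$, Theorem~\ref{thm:B} shows that
\[
t\longmapsto-\log\int_{\mathcal D}\big(|H_t|^2+\epsilon\big)^{-\gamma}dc
\]
is subharmonic. It depends only on $|t|$, since $\mathcal D$ is invariant under rotation of each coordinate. Its value at $1$ is thus at least its value at $0$. Letting $\epsilon\to0$ gives
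\[
\int_{\mathcal D}|H|^{-2\gamma}dc\le\int_{\mathcal D}|c^{a'}|^{-2\gamma}dc
=\prod_{i=1}^{Nr}\frac{\pi\,e^{2Cm(1-\gamma a_i')}}{1-\gamma a_i'} .
\]
By \eqref{eq:vertex}, $1-\gamma a_i'\ge1/m$. Since $|a|_1=NDm^{N-1}$, we also have
\[
\sum_i(1-\gamma a_i')=Nr-\gamma|a'|_1=O(m^{N-2}).
\]
The integral is therefore at most $\exp(Cm^{N-1}\log m)$. Together with \eqref{eq:H}, this yields $|Z|\le\rho^{2\gamma}e^{o(m^N)}$. Since $|\log\rho|\le Cm^N$, this is \eqref{eq:Z}. \qed

\end{document}
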